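# Collaborative Filtering in Two Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive collaborative filtering, $n$ users estimate their binary grades for $m$ objects by probing a few objects and sharing the results. Nisgav and Patt-Shamir gave an algorithm in which every user with $\alpha n$ users within Hamming distance $D$ learns her grades up to $O(D)$ errors, whatever the other users' tastes are. It takes $O(\frac1\alpha\lceil\frac mn\rceil\log^3(m+n))$ probes per user. We give a short, self-contained proof of this theorem, using a two-pass voting algorithm and a count of connected components. The proof also lowers the probe complexity to $O(\frac1\alpha\lceil\frac mn\rceil\log(m+n))$.

## 1 Introduction

Each of $n$ users has an unknown binary grade for each of $m$ objects. A user can discover one of her grades by *probing* the object, and the result becomes public. We wish to estimate all grades while keeping the number of probes per user small. This is possible only for users who resemble many others. A user is $(\alpha,D)$*-prevalent* if at least $\alpha n$ users each disagree with her on at most $D$ objects. The task is to give every such user an estimate with $O(D)$ errors, assuming nothing about the tastes of the rest.

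Nisgav and Patt-Shamir [8] gave two algorithms for this task. For $m=\Theta(n)$, the first uses $O(\frac D\alpha\log^2 n)$ probes and makes fewer than $2D$ errors [8, Theorem 2]. Their main result removes the dependence on $D$: Algorithm **A** uses $O(\frac1\alpha\log^3 n)$ probes and makes $O(D)$ errors [8, Theorem 5]. That algorithm repeatedly samples the objects, partitions each sample at random, and runs a separation algorithm from [7] on every part, $\Theta(\log^2 n)$ times in all. Its analysis imports the guarantee of the separation algorithm, and then tracks how fast each user sheds the users who are far from her.

**Our contribution.** We prove the theorem without a separation algorithm, random partitions or repetition. The only probabilistic tool is a Chernoff bound, whose proof we include. With high probability, our algorithm makes at most $74D$ errors for every prevalent user and has probe complexity $O(\frac1\alpha\lceil\frac mn\rceil\log(m+n))$ (Theorem 1). Changing one parameter also gives Theorem 2 of [8], with fewer probes (Theorem 2). Like those two theorems, ours concern honest users with arbitrary tastes. We do not treat the dishonest users that [8] discusses informally.

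The idea is to estimate distances between users only on *disputed* objects, those on which users who still look alike are divided. On all other objects a majority vote is already reliable. Each disputed object that everyone probes pushes two large groups of users apart, and a simple count shows that this can happen only $O(\frac1\alpha\log(m+n))$ times.

One detail of the statement in [8] needs correction. Its Theorem 5 is printed with the bound $O(\frac1\alpha\lceil\frac m{nD}\rceil\log^3(m+n))$, whereas its introduction gives the scaling factor as $\lceil\frac mn\rceil$. The two factors agree when $m\le n$. In general the printed bound is unattainable (see Section 2): it leaves out the $\Theta(\frac m{\alpha n}\log(m+n))$ probes made in the first line of Algorithm **A**. Our bound is within the printed bound plus this term. It is within the printed bound itself whenever $\min\{D,m/n\}=O(\log^2(m+n))$.

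**Related work.** The interactive model is due to Drineas et al. [5]. Awerbuch et al. [2] solved the case $D=0$ with $O(\frac1\alpha\lceil\frac mn\rceil\log n)$ probes, and Alon et al. [1] gave the first algorithms for $D>0$. Gilbert et al. [6] obtained $O(D)$ errors when almost all users are prevalent.

Several of our ingredients come from earlier work. Sampling objects at rate about $(\log n)/D$, linking users who mostly agree on the sample, and voting among neighbors follows [6, 8]. The count of unusual objects in our Lemma 2 is the averaging argument of [8, Lemma 1]. Our test for disputes plays the role of the separation algorithm of [7]. Krishnamurthy and Singh [9] complete a low-rank matrix by testing each column on a few rows and reading it in full only when the test fails, and our first pass has the same shape. Querying only where there is disagreement is a standard principle of active learning [4]. Lemma 3 counts components over all distance thresholds, a device that Chazelle et al. [3] use to express the weight of a minimum spanning tree. What we add is the restriction of the sample to disputed objects, and the bound on its size in Lemmas 3 and 4.

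**Organization.** Section 2 fixes the model. Section 3 gives the algorithm and proves the main theorem. Section 4 derives the version with fewer than $2D$ errors.

## 2 Preliminaries

**Instances.** There is a set $P$ of $n$ users, a set $O$ of $m$ objects, and a fixed, unknown grade $A_{i,j}\in\{0,1\}$ for each $i\in P$ and $j\in O$. For $H\subseteq O$, let $\mathrm{dist}_H(u,v)$ be the number of objects in $H$ on which users $u$ and $v$ disagree. The parameters $0<\alpha\le1$ and $D\ge0$ are given, and we may assume that $D$ is an integer. Put
$$P(i)=\{u\in P:\mathrm{dist}_O(i,u)\le D\}.$$
User $i$ is *prevalent* if $|P(i)|\ge\alpha n$.

**Outputs.** Each user outputs a grade for each object. An *error* of user $i$ is an object $j$ for which her output differs from $A_{i,j}$. Only the errors of prevalent users matter.

**Algorithms.** In each round a user may probe one object, and all results are posted publicly. As in [8], the algorithm may make random choices common to all users. Its *probe complexity* is the largest number of probes made by one user.

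**Simple bounds on probe complexity.** Clearly $m$ probes suffice. To see that the factor $\lceil\frac mn\rceil$ cannot in general be replaced by $\lceil\frac m{nD}\rceil$, take $\alpha=1$, $m=n^2$ and $D=n$, and give all users the same uniformly random vector of grades. With $O(\log^3 n)$ probes per user, only $o(m)$ objects are ever probed. A user guesses each remaining grade wrongly with probability $1/2$, independently. So with high probability she makes about $n^2/2$ errors, rather than $O(D)=O(n)$.

## 3 Algorithm V: Complexity independent of $D$

Fix a constant $c\ge1$ and let $L=\lceil(c+4)\ln(m+n)\rceil$. The algorithm has an integer parameter $t\ge L$. For the main theorem, $t=L$. It samples users at rate $q$ and disputed objects at rate $p$, where
$$q=\frac{16L}{\alpha n},\qquad p=\min\Big\{1,\frac tD\Big\}\quad(p=1\text{ if }D=0).$$
If $q>1$, we let everyone probe everything. This makes no errors and costs $m<16Lm/(\alpha n)$ probes, which is within our bounds. So assume $q\le1$.

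**Tool: A tail bound.** A binomial variable $X$ with mean $\mu$ satisfies
$$\mu/2-L<X<2\mu+L \tag{1}$$
except with probability at most $2e^{-L}$. Indeed, $\mathbb E e^{X}\le e^{(e-1)\mu}\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$, so Markov's inequality bounds each tail by $e^{-L}$.

**Algorithm description.** Algorithm **V** (for "vote") maintains a growing set $H$ of objects that everyone has probed. At any moment, the *neighbors* of user $i$ are
$$N(i)=\{u\in P:\mathrm{dist}_H(i,u)<3t\}.$$
In a *poll* of object $j$, each user independently probes $j$ with probability $q$. The *votes* that $i$ receives are the grades reported in this poll by her current neighbors. Ties in a vote are broken arbitrarily.

> **Algorithm 1:** $\mathbf V(P,O,\alpha,D,t)$
>
> **(1)** Set $H\leftarrow\emptyset$. For each object $j$ in turn:
>
> - **(1a)** Poll $j$. Call $j$ *disputed* if some user receives at least $3L$ votes for each of the two grades.
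> - **(1b)** If $j$ is not disputed, every user outputs the majority of her votes.
> - **(1c)** If $j$ is disputed, toss a coin that shows heads with probability $p$. On heads, every user probes $j$ and outputs her true grade, and $j$ is added to $H$. On tails, *postpone* $j$.
>
> **(2)** Poll each postponed object afresh. Every user outputs the majority of her votes.

**Analysis.** Call an execution *good* if (1) holds for all of the following binomial variables.

- **Votes.** For each poll, user $i$ and grade $g$, take the number of votes for $g$ that $i$ receives. Conditioned on the execution before the poll, it is binomial with mean $q$ times the number of neighbors of $i$ who give the object grade $g$.
- **Coins.** For each pair of distinct users, list the coins tossed in Step 1c at objects on which the two disagree, and extend the list with imaginary independent coins of the same bias. Whether a coin joins the list is determined before it is tossed, so the list is a sequence of independent coins of bias $p$. Take the number of heads among its first $D$ coins, and among its first $8D$ coins.
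- **Load.** For each user, take the number of polls in which she probes, after adding imaginary polls to make exactly $2m$ in all. Its mean is $2qm$.

There are at most $4mn+n(n-1)+n\le2(m+n)^2$ variables. Hence the execution is good except with probability at most $4(m+n)^2e^{-L}\le(m+n)^{-c}$. From now on we fix a good execution.

We first show that the neighborhoods keep the right users.

**Lemma 1.** *For every user $i$, we have $P(i)\subseteq N(i)$ at all times. If $p<1$, then in Step 2 every neighbor of $i$ disagrees with $i$ on fewer than $8D$ disputed objects.*

*Proof:* For $u\ne i$, the distance $\mathrm{dist}_H(i,u)$ is the number of heads tossed so far in the list of the pair $i,u$. If $u\in P(i)$, the list has at most $D$ real coins, so $\mathrm{dist}_H(i,u)<2pD+L\le3t$. If $p<1$, then $pD=t$. In that case, if $i$ and $u$ disagree on at least $8D$ disputed objects, Step 1 ends with $\mathrm{dist}_H(i,u)>4t-L\ge3t$. ∎

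This is enough to bound the errors.

**Lemma 2.** *A prevalent user makes at most $74D$ errors. If $p=1$ and $D\ge1$, she makes fewer than $2D$ errors.*

*Proof:* Let $i$ be prevalent. Call an object *unusual* if more than half of $P(i)$ disagree with $i$ on it. Since $\sum_{u\in P(i)}\mathrm{dist}_O(i,u)\le D|P(i)|$, there are fewer than $2D$ unusual objects if $D\ge1$, and none if $D=0$.

Consider a poll of any other object $j$. Suppose that $a$ neighbors of $i$ agree with her on $j$, and $b$ disagree. By Lemma 1 we have $a\ge\alpha n/2$, so $qa\ge8L$. By (1), the number of correct votes that $i$ receives exceeds
$$qa/2-L\ \ge\ qa/4+L\ \ge\ 3L. \tag{2}$$
If $j$ is not disputed, she therefore receives fewer than $3L$ wrong votes, and her output is correct. It is also correct if $j\in H$. This settles the case $p=1$, in which nothing is postponed.

Now let $p<1$, and suppose that $i$ errs on $j$ in Step 2. She then receives at least as many wrong votes as correct ones, so (1) and (2) give $2qb+L>qa/4+L$. Thus $b>a/8$, that is, more than $|N(i)|/9$ neighbors disagree with her on $j$. The set $N(i)$ does not change during Step 2. By Lemma 1, its members have fewer than $8D|N(i)|$ disagreements with $i$ on disputed objects in total. So there are fewer than $72D$ such objects $j$. ∎

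It remains to bound $|H|$. Say that an object $j\in H$ *splits* a set $W$ of users if $W$ contains two users who disagree on $j$ and who had $\mathrm{dist}_H<6t$ just before $j$ was added to $H$.

**Lemma 3.** *Any set $W\subseteq P$ is split by at most $6t|W|$ objects.*

*Proof:* For $r=0,\dots,6t-1$, let $G_r$ be the graph on $W$ that joins $u$ and $v$ when $\mathrm{dist}_H(u,v)\le r$. As $H$ grows, these graphs only lose edges.

Suppose that $j$ splits $W$. Just before $j$ is added, choose a closest pair $u,v\in W$ among the pairs that disagree on $j$, and let $r=\mathrm{dist}_H(u,v)<6t$. At that moment $uv$ is an edge of $G_r$. Once $j$ is added, every pair in $W$ that disagrees on $j$ is at distance at least $r+1$. No edge of $G_r$ then joins users with different grades for $j$, so $u$ and $v$ lie in different components.

Thus each object that splits $W$ increases the number of components of one of the $6t$ graphs. None of them can have more than $|W|$ components. ∎

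**Lemma 4.** $|H|\le384\,t/\alpha$.

*Proof:* Keeping the execution fixed, form a set $W$ by including each user independently with probability $32/(\alpha n)=2q/L\le1$.

Let $j\in H$. When $j$ was polled, some user $i$ received at least $3L$ votes for each grade. Let $S_0$ and $S_1$ be the sets of her neighbors at that time whose grade for $j$ is $0$ and $1$, respectively. By (1) we have $3L<2q|S_g|+L$, so $|S_g|>L/q=\alpha n/16$ for $g=0,1$. Hence $W$ misses each of the two sets with probability at most $e^{-2}$, and meets both with probability more than $1/2$. If it meets both, then $j$ splits $W$, because any two neighbors of $i$ are at distance less than $6t$.

Summing over $j\in H$ and using Lemma 3,
$$|H|/2\ \le\ \mathbb E\,[\text{number of objects that split }W]\ \le\ 6t\,\mathbb E|W|\ =\ 192\,t/\alpha. \qquad ∎$$

A user probes only in polls and on objects of $H$. By (1) applied to her load, and by Lemma 4, she makes at most
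$$4qm+L+|H|\ \le\ \frac{64Lm}{\alpha n}+L+\frac{384\,t}{\alpha} \tag{3}$$
probes. Taking $t=L$ in Lemma 2 and (3) proves the main theorem.

**Theorem 1.** *For every instance, all $0<\alpha\le1$ and $D\ge0$, and every constant $c\ge1$, the following holds with probability at least $1-(m+n)^{-c}$. Algorithm $\mathbf V(P,O,\alpha,D,L)$ makes at most $74D$ errors for every $(\alpha,D)$-prevalent user, and its probe complexity is*
$$O\Big(\frac1\alpha\Big\lceil\frac mn\Big\rceil\log(m+n)\Big).$$

The number of rounds obeys the same bound. Participation in a poll does not depend on earlier results, so all probes of Step 1a can be made in parallel at the start. Each object of $H$ then takes one round, and the polls of Step 2 also run in parallel.

## 4 Fewer errors with linear dependence on $D$

If $t=\max\{L,D\}$, then $p=1$. Everyone probes every disputed object, and the second pass is empty. Lemma 2 and (3) now give the following.

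**Theorem 2.** *For $D\ge1$, the following holds with probability at least $1-(m+n)^{-c}$. Algorithm $\mathbf V(P,O,\alpha,D,\max\{L,D\})$ makes fewer than $2D$ errors for every $(\alpha,D)$-prevalent user, and its probe complexity is*
$$O\Big(\frac1\alpha\Big(D+\Big\lceil\frac mn\Big\rceil\log(m+n)\Big)\Big).$$

Theorem 2 of [8] has the same error bound with probe complexity $O(\frac1\alpha\lceil\frac m{nD}\rceil D\log^2(m+n))$, assuming $D=o(m/\log n)$. Since $\lceil\frac m{nD}\rceil D\ge\max\{D,\lceil\frac mn\rceil\}$, our bound is smaller by at least a logarithmic factor, and it does not need that assumption.
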